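# Matching the Best Estimand Takes Θ(log p) Samples in Uniformly Positive Discrete Causal Models with Bounded In-Degree and C-Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** An identifiable causal effect usually has many estimands, and they are compared by asymptotic variance. We determine how many samples are needed to attain the smallest such variance, $\sigma_*^2$. We take a known diagram on $p$ discrete variables, with hidden confounding allowed and with bounded in-degree and c-component size. We assume that every state of each variable has probability at least a constant $\eta$ given its predecessors.

For every identifiable query with a bounded outcome and any number of treatments, we give a polynomial-time estimator with root mean squared error $\sigma_*/\sqrt n+O(1/n)$ whenever $n\ge C\log p$. No constant depends on $p$, and a variance estimate and a normal approximation hold in the same range. Plugging in maximum-likelihood tables can require $n$ of order $p$.

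For small $\eta$, the logarithm is necessary in the worst case. With $n\le\frac1{20}\log_2p$, every estimator loses a factor of order $1/\eta$ on some distribution, even with one randomized treatment and no hidden variables.

## 1 The Problem

We are given a causal diagram $\mathcal G$ on $p$ variables, an identifiable query $P(\boldsymbol Y\mid do(\boldsymbol X=x^*))$, a function $f$ with values in $[0,1]$, and $n$ independent observational records. We want to estimate

$$\psi=\mathbb E[f(\boldsymbol Y)\mid do(\boldsymbol X=x^*)].$$

Raichev, Dechter, Tian and Ihler [2026] seek the estimand for $\psi$ with the least asymptotic variance. They compare front-door sets by a graphical rule. Where no rule applies, they estimate each candidate's variance by the bootstrap or from Fisher information.

Two obstacles remain in a large diagram. There can be exponentially many candidates. Also, asymptotic variance describes the limit $n\to\infty$ with the diagram fixed, while a real model may have more parameters than there are records.

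**Question:** at what sample size can we do as well as the asymptotic variance of the best estimand promises?

**Answer:** at order $\log p$, for discrete models with bounded in-degree, bounded c-components and uniform positivity. In the worst case, no smaller order suffices.

## 2 Motivating Example

Take an odd number $k$ of independent blocks, each on four binary variables, so that $p=4k$. Each block has the diagram

$$W\to Z\to X\to Y,\qquad Z\to Y,\qquad W\leftrightarrow X,\qquad W\leftrightarrow Y.$$

We set every $Z$ and $X$ to 1 and ask for the probability that most of the $Y$'s equal 1. Within a block,

$$\mu=P(Y{=}1\mid do(Z{=}1,X{=}1))=\frac{\sum_wP(w)P(X{=}1,Y{=}1\mid w,Z{=}1)}{\sum_wP(w)P(X{=}1\mid w,Z{=}1)}.$$

The natural estimator inserts each block's maximum-likelihood tables, with a fixed convention for $0/0$. A block imposes no equality constraints, so for fixed $p$ this estimator has the least asymptotic variance. That variance is bounded uniformly in $p$ (Theorem 1).

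**Proposition 1.** *There is a distribution with all table entries at least $1/4$ for which this estimator has mean squared error at least $c\min(1,p/n^2)$, for an absolute $c>0$ and all $n$ above an absolute constant.*

*Proof.* Let $W$ and $X$ be independent fair coins. Let $P(Z{=}1\mid w)$ be $\frac12,\frac14$ for $w=0,1$. Let $Y$ depend only on $W$, through their hidden parent, with $P(Y{=}1\mid w)=\frac34,\frac14$. Then $\mu=\psi=\frac12$.

Put $u_w=\hat P(w)\hat P(X{=}1\mid w,Z{=}1)-\frac14$. Up to terms exponentially small in $n$, we have $\mathbb Eu_w=0$ and

$$\mathbb E\hat\mu-\tfrac12=\tfrac12\,\mathbb E\frac{u_0-u_1}{1+2(u_0+u_1)}=\mathbb E(u_1^2-u_0^2)+O(n^{-3/2}).$$

Since $\mathbb Eu_w^2=\frac1{16n}\big(1+1/P(w,Z{=}1)\big)+O(n^{-3/2})$, the bias of $\hat\mu$ is $\frac1{4n}+O(n^{-3/2})$.

The estimate of $\psi$ is multilinear in $k$ independent copies of $\hat\mu$, so its mean is $\Pr(\mathrm{Bin}(k,\mathbb E\hat\mu)>k/2)$. This tail has slope at least $c\sqrt k$ in the success probability within $1/(4\sqrt k)$ of $\frac12$. The bias is therefore at least a constant times $\min(1,\sqrt k/n)$. ∎

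So a perfectly chosen estimand can miss its asymptotic variance by an unbounded factor when $p/n\to\infty$.

## 3 Background

**Model.**

- The variables $V_1,\dots,V_p$, with $p\ge2$, are finite-valued and topologically ordered.
- $\mathcal M(\mathcal G)$ is the set of observed distributions of structural causal models with diagram $\mathcal G$. Hidden variables have unrestricted state spaces.
- A *c-component* $S$ is a connected component of the bidirected edges. Put $S^+=S\cup\mathrm{pa}(S)$.
- The *local size* of $\mathcal G$ is $\max_S|S^+|$. Bounding it does not bound depth, out-degree or treewidth.
- For $i\in S$, put $B_i=S^+\cap\{1,\dots,i-1\}$. The *table* of $i$ is $\theta_i(v_i\mid v_{B_i})=P(v_i\mid v_{B_i})$.
- $\mathcal M_\eta(\mathcal G)$ contains those $P\in\mathcal M(\mathcal G)$ whose table entries are all at least $\eta$.

A *row* $\rho=(i,a)$ is a variable together with a value $a$ of $V_{B_i}$. Its frequency is $\pi_\rho=P(V_{B_i}=a)$. The vector $\theta_\rho$ lists its probabilities, omitting the last state, and $\theta_S$ collects the rows of $S$. Let $\chi(v_i)$ be the indicator vector of a state in the same coordinates.

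**Estimands.** An *estimand* is a rational function $\phi$ of the joint probabilities that equals $\psi$ at every positive $P\in\mathcal M(\mathcal G)$ where it is defined. This covers back-door and front-door formulas, all formulas derived by do-calculus, and their weighted averages. Its asymptotic variance $\sigma^2(\phi;P)$ is the variance of its delta-method influence function, or $\infty$ if $\phi$ has a pole at $P$. Our benchmark is

$$\sigma_*^2(P)=\inf_\phi\sigma^2(\phi;P).$$

**Kernels.** Let $D$ be the set of ancestors of $\boldsymbol Y$, including $\boldsymbol Y$, after $\boldsymbol X$ is deleted. An *$S$-kernel* is an array

$$K_S(v_{S^+\cap D})=\prod_{i\in S\cap D}\tau_i(v_i\mid v_{B_i\cap D}),$$

where the $\tau_i$ are conditional probability tables. Let $\mathcal A_S$ be the affine hull of the $S$-kernels, and let $\mathcal L_S$ be its space of directions.

For an array $K$ and $i\in S\cap D$, let $K^{\le i}$ be its sum over the variables of $S\cap D$ after $i$, and put $K^{<i}=\sum_{v_i}K^{\le i}$. For an $S$-kernel, $K^{\le i}$ involves only variables up to $i$, $K^{<i}$ involves only variables before $i$, and the sum over all of $S\cap D$ is 1. These conditions are affine. They therefore hold on $\mathcal A_S$, and they hold on $\mathcal L_S$ with total sum 0.

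It follows that every positive $K\in\mathcal A_S$ is an $S$-kernel, with $\tau_i=K^{\le i}/K^{<i}$. We can *read tables off* any positive array by the same ratios, fixing later variables at reference values.

A family $K=(K_S)$ of positive kernels defines a Bayesian network $P_K=\prod_SK_S$ on $D$. For arbitrary $K_S\in\mathcal A_S$, put

$$\Psi(K)=\sum_{v_D}f(y)\prod_SK_S(v_{S^+\cap D}).$$

**Lemma 1** [Tian and Pearl 2002; Huang and Valtorta 2006; Shpitser and Pearl 2006]. *For positive $P\in\mathcal M(\mathcal G)$, we have $P(v_i\mid v_1,\dots,v_{i-1})=\theta_i(v_i\mid v_{B_i})$. If the query is identifiable, there are rational maps $F_S$, defined at all positive tables and sending them to positive $S$-kernels, such that*

$$P(v_D\mid do(x^*))=\prod_SF_S(\theta_S).$$

To obtain $F_S$, run the identification algorithm from the c-factor $Q[S]=\prod_{i\in S}\theta_i$ to $Q[S\cap D]$. It uses only sums, products and ratios. Set the treatments to $x^*$ and irrelevant arguments to reference values. Then read off tables and multiply them. This last step changes nothing on the model and produces a kernel off it.

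Call $\theta_S$ *realizable* if it arises from a positive $P\in\mathcal M(\mathcal G)$.

**Lemma 2** [Evans and Richardson 2019; Evans 2018]. *Realizable tables of different c-components can be combined freely. For each $S$ there are a rational map $r_S$ into some $\mathbb R^{d_S}$, defined at all positive tables, and a polynomial map $\kappa_S$, such that $\kappa_S(r_S(\theta_S))=\prod_{i\in S}\theta_i$ for every realizable $\theta_S$. The values of $r_S$ at realizable tables are Zariski dense in $\mathbb R^{d_S}$.*

The maps are the nested Markov parameterization; see also Wei [2026, Proposition 2.5]. Density follows from Evans's theorem that the hidden-variable model and the nested model have the same Zariski closure.

**Earlier work.**

- *Adjustment sets.* Graphical comparisons are due to Rotnitzky and Smucler [2020], Henckel et al. [2022] and Smucler et al. [2022]. Raichev et al. [2026] treat front-door sets.
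- *Efficiency in a fixed diagram.* Bhattacharya et al. [2022] and Nabi et al. [2026] study efficiency with hidden variables. The closest work is Wei [2026], who derives the efficiency bound for finite-state nested models and attains it as $n\to\infty$. Lemma 5 below restates that bound for estimands. These results do not track $p$.
- *Sample complexity.* For bounded in-degree and c-components, Bhattacharyya et al. [2020, 2021] learn a whole interventional distribution from a number of samples at least linear in $p$. They assume a bounded number of treatments and need positivity only near them. They do not seek the least variance.
- *Networks without hidden variables.* Van Allen et al. [2008] compute asymptotic variances of network queries. Yin and Wang [2020] prove finite-sample efficiency for tabular off-policy evaluation.

## 4 Our Contribution

From now on, $c,C,C_0,C_1,C_2$ denote positive constants that depend only on $b$ and $\eta$. The values of $c$ and $C$ may change between occurrences.

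**Theorem 1.** *Fix $b$ and $\eta>0$. Let $\mathcal G$ have local size at most $b$, let the query be identifiable, and let $f$ take values in $[0,1]$. For every $P\in\mathcal M_\eta(\mathcal G)$ we have $\sigma_*^2(P)\le C$. If $n\ge C_0\log p$, the output $(\hat\psi,\hat\sigma^2)$ of the algorithm in Section 6 satisfies*

$$\text{(a)}\quad\Big|\sqrt{\mathbb E(\hat\psi-\psi)^2}-\frac{\sigma_*(P)}{\sqrt n}\Big|\le\frac Cn,$$

$$\text{(b)}\quad W_1\Big(\sqrt n(\hat\psi-\psi),\,N(0,\sigma_*^2(P))\Big)\le\frac C{\sqrt n},$$

$$\text{(c)}\quad\mathbb E\,|\hat\sigma^2-\sigma_*^2(P)|\le\frac C{\sqrt n}.$$

*Here $W_1$ is Wasserstein distance. The algorithm uses at most $Cnp(n+p)$ arithmetic operations and draws from tables, and $n(n+p)$ evaluations of $f$.*

The numbers of treatments and outcomes are unrestricted. By (b) and (c), the normal interval based on $\hat\sigma$ has uniformly correct limiting coverage wherever $\sigma_*$ is bounded below.

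**Corollary 1.** *In Theorem 1, suppose that the outcome is a single variable and that $f$ attains both 0 and 1. Then for every estimand $\phi$,*

$$n\,\mathbb E(\hat\psi-\psi)^2\le(1+C/\sqrt n)\,\sigma^2(\phi;P).$$

*Proof.* By (a), it suffices to bound $\sigma_*$ below. Choose $y_0$ with $|f(y_0)-\psi|\ge\frac12$, and overwrite $Y$ by $y_0$ with probability $t$. This path stays in $\mathcal M(\mathcal G)$ and changes $\psi$ at rate $f(y_0)-\psi$. Its score at $t=0$ is $P_{do(y_0)}/P-1$. Only the c-factor containing $Y$ changes, so the ratio is at most $\eta^{-b}$ and the score has variance at most $\eta^{-b}$. Cauchy–Schwarz gives $\sigma^2(\phi;P)\ge\eta^b/4$ for every $\phi$. ∎

With one randomized treatment, the mean of the treated records has error $O(n^{-1/2})$ whatever $p$ is. One might therefore expect the condition $n\ge C_0\log p$ to be removable in that case. It is not.

**Theorem 2.** *Let $0<\eta\le1/75$, let $n$ exceed an absolute constant, and let $p\ge2^{20n}$. There is a diagram $\mathcal G$ on $p$ binary variables, with no bidirected edges and local size 4, with the following properties.*

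*(a) There are a query $\mathbb E[Y\mid do(X=1)]$ and a family $\mathcal P\subset\mathcal M_\eta(\mathcal G)$, in which $X$ is a single fair coin, such that for every estimator $\tilde\psi$ based on $n$ records,*

$$\max_{P\in\mathcal P}\sigma_*^2(P)\le4\eta\qquad\text{but}\qquad\max_{P\in\mathcal P}\,n\,\mathbb E_P(\tilde\psi-\psi)^2\ge\frac1{1000}.$$

*(b) There is a query with many treatments such that every estimator has $\Pr(|\tilde\psi-\psi|\ge0.4)\ge0.4$ for some $P\in\mathcal M_\eta(\mathcal G)$.*

The loss in (a) is a factor of at least $1/(4000\eta)$. So for fixed $b\ge4$ and $\eta<1/4000$, the best asymptotic variance becomes uniformly attainable at sample sizes of order exactly $\log p$.

**Corollary 2.** *Fix $b\ge4$ and $\eta\le1/75$, and let $\varepsilon\le1/10$. Over the problems of Theorem 1, the worst-case number of records needed for error at most $\varepsilon$ with probability $0.9$ is $\Theta(\log p+\varepsilon^{-2})$.*

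*Proof.* The upper bound is Theorem 1(a) with Markov's inequality. The lower bound combines Theorem 2(b) with the $\Omega(\varepsilon^{-2})$ cost of estimating the bias of a coin. ∎

## 5 Limitations

Theorem 1 assumes a known diagram and positivity in every table. Its constants come partly from compactness, and we do not quantify their dependence on $b$ and $\eta$.

The bound on c-components cannot be replaced by a bound on degrees.

**Proposition 2.** *For even $p$ there is a diagram of maximum degree 3 with an identifiable query for which error below $1/4$ with probability $0.9$, uniformly over $\mathcal M_{1/4}(\mathcal G)$, requires $\Omega(2^{p/2})$ records.*

*Proof.* Let $k=p/2$. Take fair coins $X_1,\dots,X_k$, edges $X_j\to Y_j$, and edges $Y_j\leftrightarrow Y_{j+1}$. Let $U_1,\dots,U_{k-1}$ be hidden fair bits, $U_k=0$, and $U_0\sim\mathrm{Bernoulli}(\mu)$ with $\mu\in\{\frac14,\frac34\}$. Set $Y_j=U_{j-1}\oplus U_j$ if $X_j=1$, and let $Y_j$ be a fresh fair bit otherwise.

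With the $X$'s ordered first, all table entries lie in $\{\frac14,\frac12,\frac34\}$. Under $do(\boldsymbol X=\boldsymbol 1)$ the parity of $\boldsymbol Y$ has mean $\mu$. Given any other value of $\boldsymbol X$, the vector $\boldsymbol Y$ is uniform. So the two laws of the data differ in total variation by at most $n2^{-k}$. ∎

## 6 Algorithms

Proposition 1 shows that small local biases can add up. We therefore build an efficient formula for each c-component, approximate it by a polynomial, and estimate the polynomial without bias. The first step is the usual one-step correction. The other two follow a standard method of functional estimation [Lepski et al. 1999; Wu and Yang 2016].

### 6.1 An efficient local formula

Under $\mathcal M_\eta(\mathcal G)$, each variable has at most $1/\eta$ states, and successive conditioning gives $\pi_\rho\ge\eta^b$. The maps $F_S,r_S,\kappa_S$ and the realizable tables depend only on the *local configuration* of $S$. This consists of the edges into $S$, together with the order, state spaces, roles and treatment values of the variables in $S^+$. For given $b$ and $\eta$ there are finitely many configurations. Bounds obtained by compactness are thus uniform in $S$ and $\mathcal G$.

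Let $\Theta_S$ be the closure of the set of realizable tables with entries at least $\eta$. Let $t_S(q)$ be the tables of $S$ read off $\kappa_S(q)$. We drop the subscript $S$ when it is clear.

By continuity, $\kappa(r(\theta))=\prod_i\theta_i$ on $\Theta$. Hence $t$ has no pole at $r(\theta)$, and $t(r(\theta))=\theta$, for $\theta\in\Theta$. The identity $r(t(q))=q$ holds on a Zariski dense set, so it holds between rational functions. Differentiating it shows that

$$J(\theta)=Dt(r(\theta))$$

has full column rank on $\Theta$.

For row weights $w_\rho\in[\eta^b,1]$, define

$$\Gamma(\theta,w)=\bigoplus_\rho\frac{\mathrm{diag}(\theta_\rho)-\theta_\rho\theta_\rho^\top}{w_\rho},\qquad I=\Gamma^{-1},\qquad\Pi(\theta,w)=J(J^\top IJ)^{-1}J^\top I.$$

At $w=\pi$, the matrix $I$ is the Fisher information of the tables. On $\Theta$ its eigenvalues lie in $[c,C]$, and $\Pi$ is a projection onto the range of $J$. Put

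$$H(\theta;w)=F(\theta)-DF(\theta)\,\big(\mathrm{Id}-\Pi(\theta,w)\big)\big(\theta-t(r(\theta))\big).$$

This rational map takes values in $\mathcal A_S$. Since $(\mathrm{Id}-\Pi)J=0$, for every $\theta\in\Theta$ and every $w$,

$$H(\theta;w)=F(\theta),\qquad D_\theta H(\theta;w)=DF(\theta)\,\Pi(\theta,w).\tag{1}$$

### 6.2 A polynomial version

Let $K^\circ$ be the uniform $S$-kernel. Write $H=K^\circ+\Xi/\Delta$, where $\Xi$ is an $\mathcal L_S$-valued polynomial in $(\theta,w)$, and $\Delta$ is a polynomial that does not vanish for $\theta\in\Theta$ and $w_\rho\in[\eta^b,1]$. Rescale so that $|\Delta|\le1$ when all coordinates lie in $[0,1]$. Define

$$h=K^\circ+\Xi\,\Delta\sum_{j=0}^{\ell-1}(1-\Delta^2)^j=K^\circ+(H-K^\circ)\big(1-(1-\Delta^2)^\ell\big).$$

By compactness there is a radius $r_0>0$ such that $\|H\|\le C$ and $|1-\Delta^2|\le1-c$ on the complex polydisc of radius $r_0$ around any $\theta\in\Theta$, for every $w$. On that polydisc, $\|h\|\le C$ and $\|h-H\|\le Ce^{-c\ell}$.

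Take $\ell=\lceil C_1\log(np)\rceil$ with $C_1$ large. Expand $h(\theta+u;w)=\sum_\alpha h_\alpha u^\alpha$ around $\theta\in\Theta$. Cauchy's estimates give

$$\|h_\alpha\|\le C^{|\alpha|}\ \ (\alpha\ne0),\qquad\|h-H\|+\|D_\theta h-D_\theta H\|\le C(np)^{-4}\ \text{ at }\theta.\tag{2}$$

The degree of $h$ is at most $C\ell$. By taking $C_0$ large, we make this degree an arbitrarily small fixed fraction of $n$.

### 6.3 Unbiased evaluation

Suppose row $\rho$ occurs $N_\rho$ times in the data, of which $N_{\rho,s}$ have state $s$. With $(N)_k$ the falling factorial, define a linear map on polynomials by

$$\mathsf U\Big(\prod_{\rho,s}\theta_{\rho,s}^{\alpha_{\rho,s}}\Big)=\prod_\rho\frac{\prod_s(N_{\rho,s})_{\alpha_{\rho,s}}}{(N_\rho)_{|\alpha_\rho|}}.$$

Let $\xi_1,\xi_2,\dots$ be the states observed in row $\rho$. For affine functions $\lambda_1,\dots,\lambda_k$ of $\theta_\rho$, multilinearity gives

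$$\mathsf U(\lambda_1\cdots\lambda_k)=\text{the average of }\prod_{j=1}^k\lambda_j(\chi(\xi_{t_j}))\text{ over distinct }t_1,\dots,t_k.\tag{3}$$

### 6.4 The estimator

Fix an orthonormal basis $(E_{S,a})_a$ of each $\mathcal L_S$.

1. Set aside $\lceil\sqrt n\rceil$ pilot records. Let $w_\rho$ be the larger of $\eta^b$ and the pilot frequency of $\rho$.
2. From the remaining $n'$ records, compute the counts, the empirical tables $\hat\theta$ and the row frequencies $\hat\pi$. If some $N_\rho$ is below $n_{\min}=\lceil\eta^bn'/2\rceil$, return $(\frac12,0)$.
3. Compute $\hat K_S=\mathsf U(h_S(\cdot\,;w))\in\mathcal A_S$. If an entry is not positive, return $(\frac12,0)$.
4. Draw $n(n+p)$ samples from $P_{\hat K}$ by forward sampling. Let $\hat\psi$ be the average of $f$, and let $\hat g_{S,a}$ be the average of $fE_{S,a}/\hat K_S$.
5. Put $\hat\gamma_S=D_\theta h_S(\hat\theta_S;w)^\top\hat g_S$. Return $\hat\psi$ and
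$$\hat\sigma^2=\min\Big\{n,\ \sum_S\hat\gamma_S^\top\Gamma_S(\hat\theta,\hat\pi)\hat\gamma_S\Big\}.$$

Each $h_S$ has a bounded number of variables, so forming and evaluating it takes $(\log np)^{C}$ operations, up to a constant. Step 4 dominates and gives the cost stated in Theorem 1. The algorithm neither lists estimands nor performs exact inference.

## 7 Theoretical Evaluation

### 7.1 A dimension-free inequality

The next lemma is a martingale substitute for the orthogonality in Hoeffding's [1948] decomposition. We apply it twice: to one draw from the interventional distribution, and to the data matrix revealed column by column.

**Lemma 3.** *Let $(\mathcal F_i)$ be a filtration. For each $i\le p$, let $d_{i,a}$ be finitely many bounded $\mathcal F_i$-measurable variables with*

$$\mathbb E[d_{i,a}\mid\mathcal F_{i-1}]=0,\qquad\sum_a\mathbb E[d_{i,a}^2\mid\mathcal F_{i-1}]\le1.$$

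*Let $d_\alpha$ range over the products containing at most one factor for each $i$. Then for all constants $c_\alpha$ and all square-integrable $Z$,*

$$\mathbb E\Big(\sum_\alpha c_\alpha d_\alpha\Big)^2\le\sum_\alpha c_\alpha^2,\qquad\sum_\alpha(\mathbb E[Zd_\alpha])^2\le\mathbb EZ^2.$$

*Proof.* Write the first sum as $Z_0+\sum_ad_{p,a}Z_a$, where $Z_0$ and the $Z_a$ are sums of the same form over $i<p$. Condition on $\mathcal F_{p-1}$. The cross term vanishes, and Cauchy–Schwarz bounds the second moment by $\mathbb EZ_0^2+\sum_a\mathbb EZ_a^2$. Induction proves the first inequality. It says that $c\mapsto\sum c_\alpha d_\alpha$ is a contraction, and the second inequality says the same of its adjoint. ∎

Because $\Psi$ is affine in each kernel, it has an exact expansion

$$\Psi(K+E)=\sum_T\Psi_T[E_S:S\in T].$$

Here $T$ ranges over sets of c-components, and $\Psi_T$ is a multilinear form on $\prod_{S\in T}\mathcal L_S$. We use its Hilbert–Schmidt norm.

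**Lemma 4.** *If all entries of all $K_S\in\mathcal A_S$ are at least $c$, there is a constant $\lambda>0$, depending only on $c,b,\eta$, such that*

$$\sum_T\lambda^{|T|}\|\Psi_T\|^2\le1.$$

*Proof.* Draw $V_D$ from $P_K$ and reveal its coordinates in order. For $E\in\mathcal L_S$ and $i\in S\cap D$, put

$$d_i(E)=\frac{E^{\le i}}{K_S^{\le i}}-\frac{E^{<i}}{K_S^{<i}}.$$

The conditional law of $V_i$ is $K_S^{\le i}/K_S^{<i}$, so $d_i(E)$ is a martingale difference. Also $|d_i(E)|\le C\|E\|$, and the sum telescopes to $\sum_{i\in S\cap D}d_i(E)=E/K_S$.

For a large enough constant $M$, the variables $d_{i,a}=d_i(E_{S,a})/M$ satisfy Lemma 3. Moreover,

$$\Psi_T[E_{S,a_S}:S\in T]=\mathbb E_K\Big[f\prod_{S\in T}\frac{E_{S,a_S}}{K_S}\Big]=M^{|T|}\sum_{(i_S)}\mathbb E_K\Big[f\prod_{S\in T}d_{i_S,a_S}\Big].$$

The last sum has at most $b^{|T|}$ terms. Square it, apply Cauchy–Schwarz, and sum over $T$ and $(a_S)$ with weight $(bM^2)^{-|T|}$. Each product occurs at most once, so Lemma 3 bounds the total by $\mathbb E_Kf^2\le1$. ∎

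### 7.2 The least asymptotic variance

From here on, $\theta$ denotes the true tables and $K_S=F_S(\theta_S)$. The entries of $K_S$ are at least $c$ by compactness. Put

$$g_S=\nabla_S\Psi(K),\qquad\gamma_S(w)=\Pi_S(\theta,w)^\top DF_S(\theta)^\top g_S,$$

$$\zeta_w(V)=\sum_{\rho=(i,a)}\frac{\mathbf 1\{V_{B_i}=a\}}{\pi_\rho}\,\gamma_\rho(w)^\top\big(\chi(V_i)-\theta_\rho\big).$$

The terms of $\zeta_w$ are centered and orthogonal. With $\Gamma_S=\Gamma_S(\theta,\pi)$, its variance is

$$\sigma_w^2=\sum_S\gamma_S(w)^\top\Gamma_S\gamma_S(w).$$

Lemma 4 gives $\sum_S\|g_S\|^2\le C$. Hence

$$c\sum_S\|\gamma_S(w)\|^2\le\sigma_w^2\le C.\tag{4}$$

**Lemma 5.** *We have $\sigma_*^2=\sigma_\pi^2$. For the pilot weights, $\sigma_w^2\ge\sigma_*^2$ and $\mathbb E\sigma_w^2\le(1+C/\sqrt n)\sigma_*^2$.*

*Proof.* Let $P_q$ be the product of the tables $t_S(q_S)$, and let $\phi$ be an estimand defined at $P$. By Lemma 2,

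$$\phi(P_q)=\Psi\big((F_S(t_S(q_S)))_S\big)$$

on a Zariski dense set of $q$. Both sides are rational and have no pole at the true $q$, so their derivatives agree there.

Thus the influence function of $\phi$ has covariance $u_S=J_S^\top DF_S^\top g_S$ with the score for $q_S$. The scores have a block-diagonal covariance matrix, with blocks $J_S^\top I_SJ_S$. The Cramér–Rao inequality gives

$$\sigma^2(\phi;P)\ge\sum_Su_S^\top(J_S^\top I_SJ_S)^{-1}u_S=\sigma_\pi^2.\tag{5}$$

The equality uses $\Pi\Gamma\Pi^\top=J(J^\top IJ)^{-1}J^\top$ at $w=\pi$.

Conversely, $P'\mapsto\Psi((H_S(\theta_S(P');\pi))_S)$ is an estimand, because the argument for (1) applies to every realizable table. By (1), its influence function at $P$ is $\zeta_\pi$. This proves $\sigma_*^2=\sigma_\pi^2$.

Now put $\delta_S=\gamma_S(w)-\gamma_S(\pi)$. Both projections have the same range as $J_S$, so

$$\delta_S=\big(\Pi_S(\theta,w)-\Pi_S(\theta,\pi)\big)^\top\gamma_S(\pi),\qquad J_S^\top\delta_S=0.$$

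Since $\Gamma_S\gamma_S(\pi)$ lies in the range of $J_S$, the cross terms vanish and

$$0\le\sigma_w^2-\sigma_*^2=\sum_S\delta_S^\top\Gamma_S\delta_S\le C\sum_S\|w_S-\pi_S\|^2\|\gamma_S(\pi)\|^2.$$

Finally, use $\mathbb E\|w_S-\pi_S\|^2\le C/\sqrt n$ and (4). ∎

### 7.3 Proof of Theorem 1

The bound $\sigma_*^2\le C$ follows from (4) and Lemma 5. In Steps 1–4 we condition on the pilot, and all bounds are uniform in $w$.

**Step 1: Martingale differences in the data.** For the analysis only, pad each row having fewer than $n_{\min}$ observations to that length, using independent draws from its true distribution. Padding does not affect other rows. Let $\hat K$ and $\hat\theta$ refer to the padded lists.

Let $\mathcal F_i$ be generated by the first $i$ columns of the main sample and their padding. By Lemma 1, given $\mathcal F_{i-1}$, the lists of variable $i$ have fixed lengths and consist of independent draws.

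For a nonzero multi-index $\alpha$ on table $i$, let $U_{i,\alpha}$ be the result of applying $\mathsf U$ to $x\mapsto(x-\theta_i)^\alpha$. We only need $|\alpha|\le C\ell$. For $q\ge2$,

$$\mathbb E[U_{i,\alpha}\mid\mathcal F_{i-1}]=0,\qquad\mathbb E\big[|U_{i,\alpha}|^q\mid\mathcal F_{i-1}\big]^{1/q}\le(Cq|\alpha|/n)^{|\alpha|/2}.\tag{6}$$

To see this, consider one row, with length $N$ and degree $k$. By (3), its statistic is an average, over permutations of the list, of a product of $k$ centered means. These means use disjoint batches of size $\lfloor N/k\rfloor\ge cn/k$. They are independent, and by Hoeffding's inequality each has $L^q$ norm at most $\sqrt{Cqk/n}$. Minkowski's inequality gives the bound for one row. Conditional independence of the rows then gives (6).

**Step 2: Positivity.** Put $\bar K_S=h_S(\theta_S;w)$. Then

$$\hat K_S=\bar K_S+\sum_{\alpha\ne0}h_{S,\alpha}\prod_{i\in S}U_{i,\alpha_i},\qquad U_{i,0}=1.\tag{7}$$

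Fix a small constant $\epsilon<r_0/2$. Let $\mathcal E$ be the event that no row is padded and that $|U_{i,\alpha}|\le\epsilon^{|\alpha|}$ for all $i$ and $\alpha$.

Apply Markov's inequality to (6) with $q=\epsilon^2n/(eC|\alpha|)$, which is at least 2 when $C_0$ is large. Each bound on $U_{i,\alpha}$ fails with probability at most $e^{-|\alpha|q/2}=e^{-cn}$. Each row is padded with probability at most $e^{-cn}$. So, for large $C_0$,

$$\Pr(\mathcal E^c)\le pn^Ce^{-cn}\le(np)^{-4}.\tag{8}$$

On $\mathcal E$, (2) and (7) give $\|\hat K_S-K_S\|\le C\epsilon+C(np)^{-4}$. For small $\epsilon$, all entries of $\hat K_S$ are therefore at least $c$, and the algorithm reaches its last step.

By (2), we also have $P_{\bar K}/P_K=1+O(p(np)^{-4})$ pointwise. Both $\Psi$ and the coordinates of $\nabla_S\Psi$ are expectations of bounded functions, namely $f$ and $fE_{S,a}/K_S$. Hence

$$|\Psi(\bar K)-\psi|+\|\nabla_S\Psi(\bar K)-g_S\|\le Cp(np)^{-4}.\tag{9}$$

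**Step 3: The nonlinear remainder.** For a large constant $C_2$, (6) shows that the variables $U_{i,\alpha}/(C_2|\alpha|/n)^{|\alpha|/2}$ satisfy Lemma 3. For multi-indices $\alpha=(\alpha_S)$ on all tables, this gives

$$\mathbb E\Big(\sum_\alpha c_\alpha\prod_iU_{i,\alpha_i}\Big)^2\le\sum_\alpha c_\alpha^2\prod_{S:\,\alpha_S\ne0}(C_2|\alpha_S|/n)^{|\alpha_S|}.\tag{10}$$

For $j=1,2$, put

$$a_j=\max_S\sum_{|\alpha|\ge j}\|h_{S,\alpha}\|^2(C_2|\alpha|/n)^{|\alpha|}.$$

By (2), $a_j\le\sum_{k\ge j}(Ck/n)^k$, where $k$ runs only up to the largest degree of the $h_S$. For large $C_0$ we have $Ck/n\le\frac12$ throughout. Thus $a_1\le C/n$ and $a_2\le C/n^2$.

Expand $\Psi$ around $\bar K$ and substitute (7). If $T=\{S:\alpha_S\neq0\}$, the coefficient of $\prod_iU_{i,\alpha_i}$ is $\Psi_T[h_{S,\alpha_S}:S\in T]$. Its absolute value is at most $\|\Psi_T\|\prod_{S\in T}\|h_{S,\alpha_S}\|$.

Let $R$ be the sum of the terms with $|\alpha|\ge2$. By (10) and Lemma 4, since $a_1\le\lambda/2$ for large $C_0$,

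$$\mathbb ER^2\le a_2\sum_{|T|=1}\|\Psi_T\|^2+\sum_{|T|\ge2}a_1^{|T|}\|\Psi_T\|^2\le\frac{a_2}\lambda+\Big(\frac{a_1}\lambda\Big)^2\le\frac C{n^2}.\tag{11}$$

The same argument, applied to each coordinate of the gradient, gives

$$\sum_S\mathbb E\|\nabla_S\Psi(\hat K)-\nabla_S\Psi(\bar K)\|^2\le\sum_{|T|\ge2}|T|\,a_1^{|T|-1}\|\Psi_T\|^2\le\frac Cn.\tag{12}$$

**Step 4: The linear term.** By (1), (2) and (9),

$$\Psi(\hat K)-\psi=\sum_\rho\gamma_\rho(w)^\top(\hat\theta_\rho-\theta_\rho)+R+O(n^{-4}).$$

Let $\bar\zeta_w$ be the average of $\zeta_w$ over the $n'$ main records. The displayed sum differs from $\bar\zeta_w$ by $\sum_\rho\gamma_\rho(w)^\top e_\rho$, where

$$e_\rho=\hat\theta_\rho-\theta_\rho-\frac1{n'\pi_\rho}\sum_{t=1}^{N_\rho}\big(\chi(\xi_t)-\theta_\rho\big)$$

and $N_\rho$ is the unpadded count. For the rows of variable $i$, these vectors are centered and independent given $\mathcal F_{i-1}$. So all the $e_\rho$ are mutually uncorrelated.

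If the row is not padded, then $e_\rho=(1-N_\rho/(n'\pi_\rho))(\hat\theta_\rho-\theta_\rho)$. Conditioning on $\mathcal F_{i-1}$ shows that this case contributes at most $C/n^2$ to $\mathbb E\|e_\rho\|^2$. The padded case has probability at most $e^{-cn}$, and $e_\rho$ is bounded. With (4) and (11), we obtain

$$\mathbb E\big(\Psi(\hat K)-\psi-\bar\zeta_w\big)^2\le C/n^2.$$

On $\mathcal E$, the simulation error $\hat\psi-\Psi(\hat K)$ has conditional second moment at most $n^{-2}$. Off $\mathcal E$, we use $|\hat\psi-\psi-\bar\zeta_w|\le Cp$ and (8). Therefore

$$\mathbb E\big(\hat\psi-\psi-\bar\zeta_w\big)^2\le C/n^2.\tag{13}$$

**Step 5: Conclusions.** We now average over the pilot.

For (a), Lemma 5 gives $\mathbb E\bar\zeta_w^2=\mathbb E\sigma_w^2/n'=(1+O(n^{-1/2}))\sigma_*^2/n$. Apply (13) and the triangle inequality.

For (b), given $w$, the variable $\zeta_w$ is a sum of martingale differences whose squared bounds sum to at most $C\sigma_w^2$, by (4). Azuma's inequality gives $\mathbb E|\zeta_w|^3\le C\sigma_w^3$. The mean central limit theorem [Goldstein 2010] then gives, conditionally on $w$,

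$$W_1\big(\sqrt{n'}\,\bar\zeta_w,\,N(0,\sigma_w^2)\big)\le\frac{\mathbb E|\zeta_w|^3}{\sigma_w^2\sqrt{n'}}\le\frac C{\sqrt n}.$$

The distance is zero if $\sigma_w=0$. Lemma 5 and Jensen's inequality give $\mathbb E|\sigma_w-\sigma_*|\le C/\sqrt n$. Together with (13) and $n/n'=1+O(n^{-1/2})$, this proves (b).

For (c), let $\Omega_S=D_\theta h_S\,\Gamma_S\,D_\theta h_S^\top$ at $(\theta,\pi)$, and let $\hat\Omega_S$ be the same expression at $(\hat\theta,\hat\pi)$. On $\mathcal E$, this expression is bounded and Lipschitz between the two points. Hence $\mathbb E[\|\hat\Omega_S-\Omega_S\|;\mathcal E]\le C/\sqrt n$.

On $\mathcal E$, simulation adds at most $Cp/(n(n+p))$ to the total mean squared error of the gradient. So (9) and (12) give $\mathbb E[\|\hat g-g\|^2;\mathcal E]\le C/n$. Also, on $\mathcal E$,

$$\Big|\sum_S\hat g_S^\top\hat\Omega_S\hat g_S-\sum_Sg_S^\top\Omega_Sg_S\Big|\le C\|\hat g-g\|\big(\|\hat g-g\|+2\|g\|\big)+\sum_S\|g_S\|^2\|\hat\Omega_S-\Omega_S\|.$$

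The right side has expectation at most $C/\sqrt n$ on $\mathcal E$. By (1) and (2), $\sum_Sg_S^\top\Omega_Sg_S=\sigma_w^2+O(n^{-4})$. Truncation at $n\ge\sigma_w^2$ does not increase the error, and by (8) it makes the contribution of $\mathcal E^c$ negligible. Lemma 5 completes the proof. ∎

### 7.4 Proof of Theorem 2

We hide a quadratic polynomial in the tables. Each record reveals the value of the polynomial at one point, and the tables reveal nothing more. The construction combines von Neumann's [1956] reliable circuits with the idea of linear secret sharing [Karchmer and Wigderson 1993]. Arithmetic on bits is in $\mathbb F_2$.

**Step 1: The diagram.** Let $m=4^n$, and let $A_1,\dots,A_m$ be independent fair roots. List all triples of indices as $T_1,\dots,T_{2^d}$, repeating some so that the length is a power of two with $2^d\le m^3$. Given functions $s_j:\{0,1\}^{T_j}\to\mathbb F_2$, put

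$$\Phi_s(a)=\sum_js_j(a_{T_j}).$$

Every polynomial of degree at most two has this form.

We compute $\Phi_s(A)$ by gates whose outputs are flipped independently with probability $\eta$.

- The circuit for one index $j$ is a gate computing $s_j(A_{T_j})$.
- The circuit for $2^l$ consecutive indices is a majority gate over three XOR gates. Each XOR gate reads its own fresh circuits for the two halves.

All gates are observed variables, and $Y$ is the last one. Each gate has at most three parents, and all table entries are at least $\eta$. The diagram does not depend on $s$. It has at most $m+2\cdot6^d\le3m^9\le2^{20n}$ vertices, and we add isolated fair coins to reach $p$.

Whether a gate errs depends only on the flips. If the circuits for the halves err with probability at most $2\eta$, the three XOR gates err independently, each with probability at most $5\eta$. The majority then errs with probability at most $\eta+3(5\eta)^2\le2\eta$. By induction,

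$$Y=\Phi_s(A)+\text{an independent Bernoulli}(\nu)\text{ bit},\tag{14}$$

where $\nu\le2\eta$ does not depend on $s$.

**Step 2: What the data reveal.** Let $A^{(1)},\dots,A^{(n)}$ be the root values in the records. For a function $\Phi$, write

$$\mathrm{ev}(\Phi)=\big(\Phi(A^{(1)}),\dots,\Phi(A^{(n)})\big).$$

Let $\mathcal C$ be the event that every vector in $\mathbb F_2^n$ appears as the column of some root. Then $\Pr(\mathcal C^c)\le2^n\exp(-2^n)=o(1)$. On $\mathcal C$, the vectors $A^{(t)}$ are linearly independent.

**Lemma 6.** *Fix root values in $\mathcal C$. Let $\Phi$ have degree at most two, and draw $s$ uniformly subject to $\Phi_s=\Phi$. The law of the remaining data depends on $\Phi$ only through $\mathrm{ev}(\Phi)$.*

*Proof.* Call an entry $s_j(a)$ *seen* if $a=A^{(t)}_{T_j}$ for some $t$. The data depend on $s$ only through the seen entries. Let

$$\mathcal N=\{\Phi_{s'}:\ s'\text{ is zero on all seen entries}\}.$$

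This is a vector space. It contains every function of at most three coordinates that vanishes at all $A^{(t)}$.

For each $x\in\mathbb F_2^n$, choose a coordinate function $z_x$ with $\mathrm{ev}(z_x)=x$. Then $z_0\in\mathcal N$, and $z_x+z_y+z_{x+y}\in\mathcal N$ for all $x,y$. Consider the property

$$\Phi+z_{\mathrm{ev}(\Phi)}\in\mathcal N.$$

It holds for every function of at most two coordinates, and the preceding relation shows that it is preserved by sums. So it holds for all polynomials of degree at most two. In particular, any such polynomial with $\mathrm{ev}(\Phi)=0$ lies in $\mathcal N$.

If $\mathrm{ev}(\Phi)=\mathrm{ev}(\Phi')$, we can therefore write $\Phi+\Phi'=\Phi_{s'}$ with $s'$ zero on seen entries. Translation by $s'$ is a bijection from $\{s:\Phi_s=\Phi\}$ to $\{s:\Phi_s=\Phi'\}$ that preserves every seen entry. ∎

**Step 3: The family in part (a).** Take $X=A_1$. Choose $k$ so that $\beta=2^{-k}$ lies in $\big(\frac1{8\sqrt n},\frac1{4\sqrt n}\big]$. Draw a fair bit $\omega$ and independent uniform linear forms $L_1,\dots,L_{2k}$. Put

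$$\Phi=\omega+\sum_{j=1}^kL_{2j-1}L_{2j},$$

and draw $s$ uniformly subject to $\Phi_s=\Phi$.

Call the forms *good* if every nonempty sum of them involves at least three coordinates. This fails with probability at most $4^km^22^{-m}=o(1)$. Let $\mathcal P$ contain all the distributions obtained from good forms.

For good forms and $j\neq1$, the forms $L_1,\dots,L_{2k},a_1,a_j$ are linearly independent. So $\Phi(A)$ is independent of $(A_1,A_j)$. By (14),

$$\psi=\tfrac12-(-1)^\omega(1-2\nu)\beta/2.\tag{15}$$

**Step 4: The best estimand has small variance.** Perturb the tables of $P\in\mathcal P$, and let $Z$ be the score of this perturbation. Let $Z'$ be $Z$ without the term for $A_1$. Write $\mathbb E^*$ for expectation given $A_1=1$. The derivative of $\psi$ is $\dot\psi=\mathbb E^*[YZ']$.

The score of each non-root has mean zero given $A$. Under $\mathbb E^*$, the score of each root other than $A_1$ is centered and independent of $\Phi(A)$. Thus $\mathbb E^*[\Phi(A)Z']=0$, and

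$$\dot\psi^2\le\mathbb E^*(Y-\Phi(A))^2\cdot\mathbb E^*Z'^2\le2\eta\cdot2\,\mathbb EZ^2.$$

By (5) and Lemma 5, $\sigma_*^2$ is the supremum of $\dot\psi^2/\mathbb EZ^2$ over such perturbations. Hence $\sigma_*^2\le4\eta$.

**Step 5: No estimator attains it.** Condition on root values in $\mathcal C$, but not on goodness. Since the $A^{(t)}$ are linearly independent, the bits $L_j(A^{(t)})$ are independent and fair. Given $\omega$, the vector $\mathrm{ev}(\Phi)$ thus consists of $n$ independent coins with mean $\frac12-(-1)^\omega\beta/2$.

The Kullback–Leibler divergence between these two laws is $n\beta\log\frac{1+\beta}{1-\beta}\le\frac16$. By Pinsker's inequality their total variation distance is below $0.29$. By Lemma 6, the same bound holds for the full data. Every guess of $\omega$ is therefore wrong with conditional probability at least $0.355$.

Guess $\omega$ from the sign of $\tilde\psi-\frac12$. For large $n$, with probability at least $\frac13$, the guess is wrong and the forms are good. By (15), some $P\in\mathcal P$ has

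$$\mathbb E_P(\tilde\psi-\psi)^2\ge\frac13\cdot\frac{(1-2\nu)^2\beta^2}4\ge\frac{(71/75)^2}{768\,n}\ge\frac1{1000\,n}.$$

This proves (a).

**Step 6: Many treatments.** Use the query $\mathbb E[Y\mid do(A=0)]$, and take $\Phi=\omega+L$ for one uniform linear form $L$. Draw $s$ as before. Then $\psi$ is $\nu$ or $1-\nu$ according to $\omega$.

On $\mathcal C$, the vector $\mathrm{ev}(\Phi)$ is uniform for both values of $\omega$. By Lemma 6, the data are then independent of $\omega$. So every estimator errs by at least $\frac12-\nu>0.4$ with probability at least $\frac12-o(1)$ under this prior. This proves (b). ∎

## 8 Conclusion

For known discrete diagrams with bounded in-degree and c-components, uniform positivity and a bounded outcome:

- One polynomial-time estimator matches the least asymptotic variance over all estimands from $O(\log p)$ samples, with a remainder that does not depend on $p$.
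- Its variance can be estimated from Fisher information at the same sample size.
- Plugging maximum-likelihood tables into an optimal estimand can need exponentially more samples.
- For small $\eta$, order $\log p$ samples are necessary in the worst case, even in a randomized experiment.
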